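# Sample First, Discount Later: The Price of Discount-Free Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate a discounted mean from $N$ steps of a Markov chain, one must decide when to reset the chain. Existing reset policies are tuned to the discount factor $\gamma$. We ask what is lost if $\gamma$ is revealed only after sampling. For warm-started chains with absolute spectral gap $1-\beta$, a known $\gamma$ allows a mean squared error of order $1/(N(1-\beta\gamma))$. We prove that an unknown $\gamma$ multiplies this error by $\log\frac{\log N}{1-\beta}$, up to constants. Thus, even under fast mixing, no reset policy gives an error of order $1/\sqrt N$ uniformly in $\gamma$. We also find the sharp constants in two regimes. For fixed $\beta$, the factor is asymptotic to $\frac{1+\beta}{16}\log\log N$. Without mixing and for $\gamma\le1-1/H$, it is $\frac{1-e^{-2}}{16}\log H+O(1)$. The optimal policies reset with probability about $1/t$ after $t$ steps.

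## 1 INTRODUCTION

Policy evaluation in discounted reinforcement learning amounts to estimating
$$\pi_\gamma f=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E f(X_t)$$
along a Markov chain. Metelli, Mutti and Restelli (2023) split this task into a *reset policy*, which collects the samples, and an *estimator*, which combines them. They identify $1/\sqrt{N(1-\beta\gamma)}$ as the reference rate, where $1-\beta$ is the absolute spectral gap. In their algorithms, both components know $\gamma$.

The estimator needs $\gamma$, since $\gamma$ defines its target. *Does the reset policy need it too?* The question arises whenever the discount factor is tuned on stored data, or when several discount factors are of interest (Boldi et al., 2005; Fedus et al., 2019). Sampling for the largest effective horizon $H$ is a poor solution. It yields about $N/H$ initial states, and so loses a factor $H$ in variance at $\gamma=0$.

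The choice of trajectory lengths has been studied in simulation (Fox and Glynn, 1989; Glasserman and Staum, 2003; Cui et al., 2020) and in reinforcement learning (Poiani et al., 2023a,b). These works optimize for one given target. With a generative model, the sampling can ignore $\gamma$ (Azar et al., 2013; Zurek and Chen, 2026), but its cost grows with the number of states. The closest idea we know is the universal restart strategy of Luby et al. (1993) for Las Vegas algorithms. It spends equal time on all scales and pays a logarithmic overhead, and our schedules borrow this principle. We know of no earlier lower bound for estimation with an unknown discount factor. The main difficulty is to show that mixing does not let one time scale stand in for another.

**Original Contributions** We provide:

- a formulation of discount-free mean estimation (Section 3);
- a lower bound with the extra factor $\log\frac{\log N}{1-\beta}$, valid for all history-dependent reset policies, and its sharp forms with and without mixing (Section 4);
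- two non-adaptive algorithms that attain these bounds, including the leading constants (Section 5).

## 2 PRELIMINARIES

**Notation** An *instance* $(P,\nu,f)$ consists of a Markov kernel, an initial distribution and a measurable $f:\mathcal X\to[0,1]$. We take $\mathcal X=[0,1]$, into which every standard Borel space embeds. A trajectory is $X_1\sim\nu$, $X_{t+1}\sim P(\cdot|X_t)$, and $t$ is called the *depth*. We write $m_t=\mathbb Ef(X_t)$ and $w_t=(1-\gamma)\gamma^{t-1}$, so that $\pi_\gamma f=\sum_tw_tm_t$ for $\gamma<1$.

**Markov Chains** For $\beta\in(0,1)$ and $\chi\in(0,\infty)$, let $\mathcal C(\beta,\chi)$ be the class of instances having an invariant distribution $\pi$ with
$$\|P-\Pi\|_{\pi,2\to2}\le\beta,\qquad \chi_2(\nu\|\pi):=\|\mathrm d\nu/\mathrm d\pi-1\|_{\pi,2}^2\le\chi,$$
where $\Pi=\mathbf 1\pi$. On this class we set $\pi_1f=\pi f$. The relaxation time is $\tau=1/(1-\beta)$.

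## 3 DISCOUNT-FREE MEAN ESTIMATION

### 3.1 Discount-Free Algorithms

We use the sampling model of Metelli et al. (2023). The first of $N$ states is drawn from $\nu$. After each state, a reset policy decides whether the next one is drawn from $P$ or from $\nu$. The decision may be random and may depend on the whole history. The function $f$ is passed to the estimator only.

**Definition 3.1 (Discount-Free Algorithm).** An algorithm is *discount-free* if its reset policy does not depend on $\gamma$. Its estimator $\hat\eta$ may depend on the history, $f$ and $\gamma$. Both may depend on $N$ and on the class of instances. In the *reward-aware* variant, the reset policy may also depend on $f$.

### 3.2 Normalized Risk

Let $\mathrm{MSE}=\mathbb E(\hat\eta-\pi_\gamma f)^2$. We measure it in units of the reference rate. For $H>1$, define
$$R_N(\beta,\chi)=\inf\ \sup_{\gamma\in[0,1]}\ \sup_{\mathcal C(\beta,\chi)}N(1-\beta\gamma)\,\mathrm{MSE},$$
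$$R_N^{\rm all}(H)=\inf\ \sup_{\gamma\le1-1/H}\ \sup_{\text{all instances}}N(1-\gamma)\,\mathrm{MSE},$$
where the infima are over discount-free algorithms. Both quantities would be $O(1)$ if the reset policy knew $\gamma$ (Corollary 5.2(c)).

## 4 MINIMAX LOWER BOUNDS FOR DISCOUNT-FREE MEAN ESTIMATION

We first state the rate and sketch its proof, and then give the sharp constants. Complete proofs are in Appendix A.1.

**Theorem 4.1 (Minimax Lower Bound).** There are universal constants $c_0,N_0>0$ with the following property. Let $\beta\in[1/2,1)$, $N\ge\max\{N_0,\tau\}$ and $\delta\in[e^{-\sqrt N},1/8]$. For every discount-free algorithm, there are $\gamma<1$ and an instance in $\mathcal C(\beta,1)$ such that, with probability at least $\delta$,
$$|\hat\eta-\pi_\gamma f|\ge c_0\sqrt{\frac{\log(\tau\log N)\,\log(1/\delta)}{N(1-\beta\gamma)}}.$$

*Proof sketch.* A *sign chain* is a process $x_t\in\{-1,1\}$ with
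$$\mathbb E[x_t\mid x_1,\dots,x_{t-1}]=r_tx_{t-1}+s_t\theta_t,\qquad s_t=\sqrt{1-r_t^2},$$
where $r_1=0$, $r_t\in[0,1]$ and $\theta$ is a small perturbation. For $f=(1+x)/2$, unrolling the means gives
$$\pi_\gamma f=\frac12+\frac12\sum_us_ug_u\theta_u,\qquad g_u=\sum_{t\ge u}w_t\,r_{u+1}\cdots r_t. \tag{1}$$
Only samples at depth $u$ are informative about $\theta_u$. Among $M$ disjoint windows of depths $(j,2j]$, one receives at most $N/M$ samples on average. We perturb that window and then reveal $\gamma=1-1/(2j)$.

The obstacle is that a mixing chain forgets its depth. We therefore give the chain a hidden queue of future sign flips. Under $\pi$ the length of the queue is geometric, which preserves the spectral gap. A small change of $\nu$ on the long queues then produces *exactly* the desired perturbation, up to depths of order $\log N$. A random relabeling of the states hides the queue from the algorithm. ∎

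The extra factor multiplies $\log(1/\delta)$ and is incurred at a single $\gamma$, which depends on $N$. So, unlike the iterated logarithm of sequential analysis, it does not come from a union bound. The transient $m_t-\pi f$ can stay above the noise level until depth about $\tau\log N$, and each dyadic scale below that depth matters for some $\gamma$.

**Theorem 4.2 (Sharp Lower Bounds).**

(a) For all $\beta\in(0,1)$ and $\chi>0$, even for reward-aware algorithms,
$$\liminf_{N\to\infty}\frac{R_N(\beta,\chi)}{\log\log N}\ge\frac{1+\beta}{16}.$$

(b) For every $H>1$,
$$\liminf_{N\to\infty}R^{\rm all}_N(H)\ge\frac{1-e^{-2}}{16}\log H.$$

(c) For reward-aware algorithms, (b) holds with the constant $\frac{8\log2-5}{12}-o(1)$ as $H\to\infty$.

Section 5 shows that the constants in (a) and (b) are attained. Those in (b) and (c) are about $0.0540$ and $0.0454$. Hence knowing $f$ during sampling saves nothing at leading order for fixed $\beta$, and at most 16% without mixing.

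## 5 ANALYSIS OF HARMONIC-RESET ESTIMATORS

A *schedule* is a nonincreasing sequence $(n_t)$, where $n_t$ is the number of trajectories that reach depth $t$. It costs $\sum_tn_t$ samples. Our schedules are *harmonic*: $n_t$ is proportional to $1/t$, apart from corrections at both ends. On average, this is what one gets by resetting with probability $1/(t+1)$ at depth $t$. Since $\int_0^1\gamma^{t-1}\mathrm d\gamma=1/t$, it is also the geometric reset of Metelli et al. (2023) with a fresh uniformly random discount factor for each trajectory.

All lengths are fixed in advance, so the trajectories can be simulated in parallel. Table 1 summarizes the results, which are proved in Appendix A.2.

| Instances | $\gamma$ known | $\gamma$ revealed afterwards | Estimator |
|---|---|---|---|
| $\mathcal C(\beta,1)$, $\beta\ge\frac12$, $N\gtrsim\tau\log N$ | $O(1)$ | $\Theta(\log(\tau\log N))$ | DA |
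| $\mathcal C(\beta,\chi)$, $N\to\infty$ | $O(1)$ | $(1+o(1))\frac{1+\beta}{16}\log\log N$ | DA |
| All, $\gamma\le1-\frac1H$, $N\to\infty$ | $O(1)$ | $\frac{1-e^{-2}}{16}\log H+O(1)$ | ST |

*Table 1: Minimax normalized risk.*

### 5.1 Depth-Average Estimator

Fix integers $K,b\ge1$ such that $\lambda=(N-3b-2K)/(1+\log K)$ is positive. Use the schedule $n_t=\lceil\lambda/t+b/t^2\rceil$ for $t\le K$, and one separate trajectory of length $K+b$. The total cost is at most $N$.

Let $\hat m_t$ be the average of $f$ over the $n_t$ states at depth $t$. Let $\hat m_\infty$ be its average over the last $b$ states of the separate trajectory. The *Depth-Average* (DA) estimator is
$$\hat\eta_{\rm DA}=\sum_{t\le K}w_t\hat m_t+\gamma^K\hat m_\infty .$$
The sum is the truncated estimator of Poiani et al. (2023a).

**Theorem 5.1 (DA Estimator – Risk).** On $\mathcal C(\beta,\chi)$, for every $\gamma\in[0,1]$,
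$$\mathrm{MSE}\le\frac{1}{\lambda(1-\beta\gamma)}\left[\frac{1+\beta\gamma}{4(1+\gamma)^2}+\sqrt\chi\Big(\frac{1-\gamma}{1-\beta\gamma}\Big)^2\right]+\gamma^{2K}\left[\frac{(1+2\sqrt\chi)\tau}{2b}+\chi\beta^{2K}\right].$$
For $\gamma<1$, the first term may be replaced by $1/(4b(1-\gamma)^2)$.

**Corollary 5.2 (DA Estimator – Optimality).** Let $C_\chi$ denote a constant depending only on $\chi$.

(a) If $N\ge\max\{3,16\tau\log N\}$, then $R_N(\beta,\chi)\le C_\chi\log(\tau\log N)$.

(b) For fixed $\beta$ and $\chi$,
$$R_N(\beta,\chi)=(1+o(1))\,\frac{1+\beta}{16}\,\log\log N .$$
This is attained by an algorithm that knows neither $\beta$ nor $\chi$.

(c) If the schedule may depend on $\gamma$, the bound in (a) improves to $C_\chi$. Over all instances, the normalized risk is then at most a universal constant as $N\to\infty$.

For a high-probability guarantee, split the budget among $\lceil8\log(1/\delta)\rceil$ independent copies and take their median. By Chebyshev's and Hoeffding's inequalities, this matches Theorem 4.1 up to a constant whenever $N\gtrsim\tau\log N\log(1/\delta)$.

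### 5.2 Staircase Estimator

Without mixing, averaging all samples at each depth is wasteful. If the chain never moves and $f(X_1)$ is a fair coin, the schedule $\lambda/t$ gives depth averages a variance of $1/(4\lambda(1-\gamma^2))$. This corresponds to the constant $1/8$, more than twice the optimum. We instead make each trajectory responsible for its own window of depths.

Let $K=\lceil H\log N\rceil<N$ and $\lambda=(N-K)/(\log H+14)$. Use the schedule $n_t=\lceil\lambda S_t\rceil$ for $t\le K$, where
$$S_1=11,\qquad S_t=\min\Big\{\frac1{t-1},\frac{2H}{(t-1)^2}\Big\}\quad(t\ge2).$$
Since $\sum_tS_t\le13+\log(2H)\le\log H+14$, the cost is at most $N$. Number the trajectories from longest to shortest.

Given $\gamma$, put $j=1/\log(1/\gamma)$. Let $G_0(x)=x/e$ for $x\le1$ and $G_0(x)=e^{-1/x}$ for $x\ge1$. Define $G(y)=G_0(jy)$ on $[0,1]$ and $G(y)=1$ for $y\ge11$, and interpolate linearly in between. The *Staircase* (ST) estimator is
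$$\hat\eta_{\rm ST}=\sum_i\sum_{t\le K}a_{i,t}f(X^i_t),\qquad a_{i,t}=\text{length of }\ \Big[G\big(\tfrac{i-1}\lambda\big),G\big(\tfrac i\lambda\big)\Big]\cap[\gamma^t,\gamma^{t-1}].$$
Here $G_0$ is the least concave majorant of $e^{-1/x}$. A related convex hull determines the optimal schedule of Glasserman and Staum (2003).

**Theorem 5.3 (ST Estimator – Risk and Concentration).** Let $\gamma\le1-1/H$ and
$$v=\frac{1-e^{-2}}{16}\cdot\frac{\log H+14}{(N-K)(1-\gamma)}.$$
The ST estimator uses only collected states. On every instance, $\mathrm{MSE}\le v+N^{-2}$, and with probability at least $1-\delta$,
$$|\hat\eta_{\rm ST}-\pi_\gamma f|\le\sqrt{2v\log(2/\delta)}+1/N.$$

Together with Theorem 4.2(b), this determines the asymptotic value of $R_N^{\rm all}(H)$ within an additive $0.76$, for every $H$. For example, one large dataset serves every $\gamma\le0.999$ with $\mathrm{MSE}\le1.14/(N(1-\gamma))$.

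## 6 CONCLUSIONS

A reset policy that ignores the discount factor pays for the number of time scales on which the chain can still differ from equilibrium. A spectral gap reduces this number to about $\log(\tau\log N)$, which is still unbounded. Harmonic resets pay no more than this, down to the leading constant in the two regimes studied.

Some questions remain. Our hard mixing instances are non-reversible and have infinitely many states, and we do not know whether the $\log\log N$ factor persists for reversible chains. For reward-aware policies, we have not determined the exact constant without mixing, or the rate uniformly in $\beta$.

## A PROOFS

### A.1 Proofs of Section 4

We may assume $\hat\eta\in[0,1]$, since clipping only reduces the error. A sign chain is *homogeneous* if $\theta_1=0$ and $r_t=r<1$ for all $t\ge2$. We then write $s=\sqrt{1-r^2}$, and $g_u=w_u/(1-r\gamma)$. For any sign chain with $|\theta_t|\le1$,
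$$1-(r_tx_{t-1}+s_t\theta_t)^2\ge s_t^2-3s_t|\theta_t|. \tag{2}$$
We also use the standard fact that, for a product of independent chains, $\|P-\Pi\|$ is the maximum of the corresponding norms of the factors.

**Proof of Theorem 4.1.**

*First step: Scales.* Call a power of two $j\ge1$ a *scale* if it has one of the following two types, and attach parameters $s,p$ to it:

- (i) $j\le\tau^{1/20}$, with $s^2=1/j$ and $p=1-3/(4j)$;
- (ii) $\tau\le j\le(\log N)/40$, with $s^2=\frac43(1-\beta^2)\le1$ and $p=1/4$.

With $\ell=\min\{j,\tau\}$, both types satisfy
$$\frac1\ell\le s^2\le\frac3\ell,\qquad(1-p)s^2\ge1-\beta^2,\qquad j\le N^{1/20},\qquad(1-p)p^{2j-1}\ge\frac{N^{-1/10}}{22}. \tag{3}$$
For type (i), the second inequality follows from $\beta\ge1/2$ if $j=1$, and from $1-\beta^2\le2/\tau\le2j^{-20}$ if $j\ge2$. The last inequality follows from $p^{2j}\ge1/16$ for type (i), and from $p^{2j}\ge N^{-(\log4)/20}$ for type (ii).

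Let $M$ be the number of scales, so $1\le M\le\log N$. There are at least $\frac1{20}\log_2\tau$ scales of type (i). There are at least $\max\{z,0\}\ge z/40$ of type (ii), where $z=\log_2\frac{\log N}{40\tau}-1$. Hence $M\ge\frac1{40}\log_2(\tau\log N)-1$, and so $M\ge\frac1{80}\log(\tau\log N)$.

*Second step: Instances.* The base process consists of $M$ independent homogeneous sign chains, one for each scale, all unperturbed. Put
$$\vartheta^2=\frac{M}{2N}\log\frac1{5\delta}\le N^{-1/2}\log N.$$
Alternative $j$ sets $\theta_u=\vartheta$ for $u\in(j,2j]$ in coordinate $j$. Then
$$4\|\theta\|_1/s\le4j^{3/2}\vartheta\le4N^{-7/40}\sqrt{\log N}.$$
By (3), Lemma A.1 applies with $K=2j$ and $\chi=1$ once $N_0$ is large. Realize every coordinate by that lemma. Unperturbed coordinates start in equilibrium, so all these product chains belong to $\mathcal C(\beta,1)$. By Lemma A.2, at a cost of $\delta/4$ in probability, we may assume that the algorithm sees only the signs.

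*Third step: Testing.* The windows $(j,2j]$ are disjoint. Under the base process, some window therefore receives at most $N/M$ samples in expectation. Fix that $j$, let $\gamma=1-1/(2j)$, and let $f=(1+x^{(j)})/2$. These choices do not affect the reset policy.

For signs with means $\mu_0$ and $\mu_1$, the KL divergence is at most $(\mu_0-\mu_1)^2/(1-\mu_1^2)$. By (2) and $\vartheta\le s/6$, each sample in the window contributes at most $2\vartheta^2$. By the chain rule, the KL divergence of the base history from the alternative one is at most $2\vartheta^2N/M=\log\frac1{5\delta}$.

Let $\Delta$ be the difference of the two targets. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). So on one of the two processes, the error is at least $\Delta/2$ with probability at least $5\delta/4$.

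Finally, $\gamma^j\in[1/2,e^{-1/2}]$ gives $\gamma^j-\gamma^{2j}\ge1/5$. We also have $1-r\gamma\le s^2+\frac1{2j}\le\frac32s^2$ and $1-\beta\gamma\ge\frac1{2\ell}\ge s^2/6$. By (1),
$$\Delta=\frac{s\vartheta(\gamma^j-\gamma^{2j})}{2(1-r\gamma)}\ge\frac{\vartheta}{15s}\ge\frac{\vartheta}{37\sqrt{1-\beta\gamma}}.$$
Since $\log\frac1{5\delta}\ge\frac15\log\frac1\delta$ for $\delta\le1/8$, the theorem follows. ∎

**Proof of Theorem 4.2.** In each part, $R$ denotes the worst-case normalized risk of an arbitrary algorithm of the stated kind. No $o(1)$ term depends on the algorithm.

*Part (a).* Fix $r\in(0,\beta)$, and define $p\in(0,1)$ by $(1-p)(1-r^2)=1-\beta^2$. Let
$$K=\Big\lfloor\frac{\log N}{8\log(1/p)}\Big\rfloor,\qquad U=\{2,\dots,K\}.$$
Since $p^K\ge N^{-1/8}$, for large $N$ Lemma A.1 realizes in $\mathcal C(\beta,\chi)$ every homogeneous sign chain with $\theta\in[-N^{-1/4},N^{-1/4}]^U$. The function $f$ is the same for all of them, so reward-awareness is irrelevant.

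Apply Lemma A.2 with $\zeta=N^{-2}$, and then Lemma A.3. For every $\gamma<1$,
$$R+\frac1N\ge\frac{N(1-\beta)(1-r^2)}{4(1-r\gamma)^2}\sum_{u\in U}\frac{w_u^2}{J_u},\qquad\sum_{u\in U}J_u\le(1+o(1))N, \tag{4}$$
where the $J_u$ do not depend on $\gamma$.

Put $k=\log K$. Integrate (4) against $\mathrm d\gamma/(1-\gamma)$ over $I=[1-1/k,\,1-1/K]$, a measure of mass at most $\log K$. The coefficient $w_u^2$ integrates to
$$\omega_u=\int_I(1-\gamma)\gamma^{2u-2}\,\mathrm d\gamma .$$
Over $[0,1]$, this integral would equal $1/(2u(2u-1))$. The part to the right of $I$ is at most $1/(2K^2)$. The part to the left is at most $(1+z)e^{-z}/(2u-2)^2$, with $z=(2u-2)/k$. Thus $\omega_u\ge(1-o(1))/(4u^2)$ uniformly for $k^2\le u\le K/k$. By Cauchy–Schwarz,
$$\sum_u\frac{\omega_u}{J_u}\ge\frac{(\sum_u\sqrt{\omega_u})^2}{\sum_uJ_u}\ge(1-o(1))\frac{\log^2K}{4N}.$$
Since $\gamma\to1$ uniformly on $I$, we obtain
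$$R\ge(1-o(1))\frac{(1-\beta)(1+r)}{16(1-r)}\log K.$$
Now use $\log K\sim\log\log N$, and then let $r\uparrow\beta$.

*Part (b).* Let $\phi(x)=x^2e^{-x}$ on $[0,1]$ and $\phi(x)=1/e$ for $x\ge1$. This function is nondecreasing, and
$$\int_0^\infty e^{-x}\phi(x)\,\mathrm dx=\int_0^\infty\frac{\phi(x)^2}{x^2}\,\mathrm dx=\int_0^1x^2e^{-2x}\,\mathrm dx+e^{-2}=\frac{1-e^{-2}}4=:c. \tag{5}$$

For real $j\in(0,H-1]$, put $h_t=\phi(t/j)$ and $D_t(j)=h_t^2-h_{t-1}^2$. Consider the sign chain with $r_t=h_{t-1}/h_t$, perturbed on $U=\{1,\dots,\lceil j\rceil\}$, which is the support of $D_t(j)$. (At $\theta=0$, $h_tx_t$ is a martingale with prescribed absolute value, as in Protter and Sharpe, 1979.) Associate with it $\gamma=e^{-1/j}$, so that $1-\gamma\ge1/(j+1)\ge1/H$.

We have $s_u=\sqrt{D_u}/h_u$ and $g_u=h_u\sum_{t\ge u}w_t/h_t$. Moreover, $(w_t)$ is the law of $\lceil jZ\rceil$ for a standard exponential $Z$. Hence
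$$\sum_us_ug_u\sqrt{D_u}=\sum_t\frac{w_t}{h_t}\sum_{u\le t}D_u=\sum_tw_th_t\ge\mathbb E\phi(Z)=c. \tag{6}$$

Take a uniform grid of values $j$ in $(0,H-1]$, with mesh $\varepsilon$. Run the corresponding sign chains independently, with the depth included in the state. Put the prior of Lemma A.3 on all of them, independently. The expected depth counts then do not depend on which $j$, $\gamma$ and $f=(1+x^{(j)})/2$ are given to the estimator. We may therefore use the same $J_u$ for all $j$, with $\sum_{u\le\lceil H\rceil}J_u\le(1+o(1))N$.

By Lemma A.3, Cauchy–Schwarz and (6), every $j$ in the grid satisfies
$$R\sum_uJ_uD_u(j)\ge\frac{Nc^2}{4(j+1)}.$$
Multiplying by $\varepsilon$ and summing over the grid gives
$$(1+o(1))\,R\,\max_{u\le\lceil H\rceil}\ \varepsilon\sum_jD_u(j)\ \ge\ \frac{c^2}4\,\varepsilon\sum_j\frac1{j+1}.$$
Let $N\to\infty$ and then $\varepsilon\to0$. Both sums are Riemann sums of bounded continuous functions. By (5), $\int_0^\infty\phi(u/j)^2\,\mathrm dj=uc$, so $\int_0^\infty D_u(j)\,\mathrm dj=c$ for every $u$. We conclude that $c\liminf R\ge\frac{c^2}4\log H$.

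*Part (c).* Use a single sign chain, with $r_t=(t-1)/t$, the depth included in the state, and $U=\{1,\dots,\lceil H\rceil\}$. The function $f$ is now fixed. Here $(s_ug_u)^2=(2u-1)(\sum_{t\ge u}w_t/t)^2$. Let $\omega_u$ be the integral of this quantity over $\gamma\in[0,1-1/H]$.

Lemma A.3 gives $R/(1-\gamma)\ge\frac N4\sum_u(s_ug_u)^2/J_u$. Integrating in $\gamma$ and applying Cauchy–Schwarz yields
$$\liminf_{N\to\infty}R\ \ge\ \frac{(\sum_{u\in U}\sqrt{\omega_u})^2}{4\log H}.$$
Substitute $\gamma=1-z/u$. For fixed $z>0$, we have $\sum_{t\ge u}\gamma^{t-1}/t\to\int_1^\infty e^{-zy}\,\mathrm dy/y$ as $u\to\infty$. So, when $u\to\infty$ and $H/u\to\infty$, Fatou's lemma gives
$$\liminf u^2\omega_u\ge2\int_0^\infty z^2\Big(\int_1^\infty\frac{e^{-zy}}y\,\mathrm dy\Big)^2\mathrm dz=\iint_{[1,\infty)^2}\frac{4\,\mathrm dy\,\mathrm dy'}{yy'(y+y')^3}.$$
By symmetry and the substitution $y'=xy$, the last integral equals
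$$\frac83\int_0^1\frac{x^2\,\mathrm dx}{(1+x)^3}=\frac{8\log2-5}3.$$
Summing $\sqrt{\omega_u}$ over $\log H\le u\le H/\log H$ proves the claim. ∎

### A.2 Proofs of Section 5

**Proof of Theorem 5.1.** Write $C_{u,t}=\mathrm{Cov}(f(X_u),f(X_t))$. For $u\le t$, the averages $\hat m_u$ and $\hat m_t$ share $n_t$ trajectories, so their covariance is $C_{u,t}/n_u$. By Lemma A.4 and $n_u\ge\lambda/u$,
$$\mathrm{Var}\sum_{t\le K}w_t\hat m_t\le\frac1{4\lambda}\,\frac{1+\beta\gamma}{1-\beta\gamma}\sum_uuw_u^2+\frac{\sqrt\chi}\lambda\sum_{u\le t}uw_uw_t\beta^{t-1}.$$
The first sum is at most $1/(1+\gamma)^2$. Since $w_u\le1-\gamma$, the second is at most
$$(1-\gamma)^2\sum_t\frac{t(t+1)}2(\beta\gamma)^{t-1}=\frac{(1-\gamma)^2}{(1-\beta\gamma)^3}.$$
This gives the first term. Alternatively, $n_t\ge b/t^2$ bounds the standard deviation by $\sum_tw_tt/(2\sqrt b)=1/(2\sqrt b(1-\gamma))$.

The average $\hat m_\infty$ is independent of the others. Lemma A.4 implies
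$$|C_{u,t}|\le\tfrac14(1+2\sqrt\chi)\,\beta^{|t-u|}, \tag{7}$$
so $\mathrm{Var}\,\hat m_\infty\le(1+2\sqrt\chi)\tau/(2b)$. Finally, $|m_t-\pi f|\le\frac12\sqrt\chi\beta^K$ for $t>K$, so the bias is at most $\gamma^K\sqrt\chi\beta^K$. ∎

**Proof of Corollary 5.2.** (a) Take $K=\lceil\tau\log N\rceil$ and $b=\lfloor N/8\rfloor$. Then $N/\lambda=O(\log(\tau\log N))$, and the first bracket in Theorem 5.1 is at most $\frac14+\sqrt\chi$. Also $\beta^{2K}\le N^{-2}$ and
$$(1-\beta\gamma)\gamma^{2K}\le(1-\beta)+(1-\gamma)\gamma^{2K}\le\frac1\tau+\frac1{2K}\le\frac2\tau.$$
So the second term contributes at most $C_\chi$ to the normalized risk.

(b) Take $K=\lceil\log N\log\log N\rceil$ and $b=\lceil N/(8\sqrt{\log K})\rceil$. Then $N/\lambda\sim\log\log N$, $N/b=o(\log\log N)$ and $N\beta^{2K}\to0$. Thus the second term is negligible.

Fix $\gamma_0<1$. For $\gamma\le\gamma_0$, the alternative bound makes the first term negligible too. The supremum of the first bracket over $[\gamma_0,1]$ tends to $(1+\beta)/16$ as $\gamma_0\to1$. This proves the upper bound, and Theorem 4.2(a) is the lower bound.

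(c) Keep $K$ and $b$ from (a), and use $n_t=1+\lfloor Nw_t/4\rfloor$, which respects the budget. By (7), the variance of $\sum_{t\le K}w_t\hat m_t$ is at most
$$\frac{2(1+2\sqrt\chi)}N\sum_{u\le t}w_t\beta^{t-u}\le\frac{2(1+2\sqrt\chi)}{N(1-\beta\gamma)}.$$
The second term is unchanged. For arbitrary instances, take $K=\lceil H\log N\rceil$ and use $|C_{u,t}|\le1/4$. The same computation gives variance at most $2/(N(1-\gamma))$, and the tail contributes an error of at most $\gamma^K\le1/N$. ∎

**Proof of Theorem 5.3.**

*First step: Feasibility.* We claim that $G(S_t)\ge\gamma^{t-1}$. This is clear if $t=1$ or $\gamma=0$. Otherwise put $z=(t-1)/j$, so that $\gamma^{t-1}=e^{-z}$. Since $j\le1/(1-\gamma)\le H$, we have $jS_t\ge\min\{1/z,2/z^2\}$.

- If $z\le2$, then $G(S_t)\ge G_0(1/z)\ge e^{-z}$, because $ze^{-z}\le1/e$.
- If $z>2$, then $G(S_t)\ge2/(ez^2)\ge e^{-z}$, because $z^2e^{-z}\le4/e^2$.

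Now $a_{i,t}>0$ implies $G(\frac{i-1}\lambda)<\gamma^{t-1}\le G(S_t)$. Hence $i-1<\lambda S_t$, and trajectory $i$ reaches depth $t$.

*Second step: Risk.* Since $\sum_ia_{i,t}=w_t$, the bias is at most $\gamma^K\le1/N$. The trajectories contribute independently, and the $i$-th contribution lies in $[0,d_i]$, where $d_i=G(\frac i\lambda)-G(\frac{i-1}\lambda)$. By (5),
$$\int_0^\infty(G_0')^2=e^{-2}+\int_1^\infty x^{-4}e^{-2/x}\,\mathrm dx=c.$$
Writing $y=1-\gamma$ and using $G(1)\ge\gamma$, Cauchy–Schwarz gives
$$\lambda\sum_id_i^2\le\int_0^\infty(G')^2\le jc+\frac{y^2}{10}\le\frac cy.$$
The last step uses $c>1/5$ and $j\le1/y-1/2$, which is the inequality $\log\frac1{1-y}\ge\frac y{1-y/2}$. Thus $\frac14\sum_id_i^2\le v$. This bounds the variance, and Hoeffding's inequality gives the tail bound. ∎

### A.3 Technical Lemmas

**Lemma A.1 (Queue Realization).** Let $p\in(0,1)$ and $\chi\in(0,1]$. Consider a homogeneous sign chain with $\theta$ supported on $\{2,\dots,K\}$ and
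$$4\|\theta\|_1/s\le\sqrt\chi\,(1-p)p^{K-1}.$$
It is the first component of a Markov chain on $\{-1,1\}\times\mathcal Q$, with $\mathcal Q$ countable, such that
$$\|P-\Pi\|^2\le1-(1-p)s^2,\qquad\chi_2(\nu\|\pi)\le\chi.$$
If $\theta=0$, then $\nu=\pi$.

*Proof.* A *flip* is a random sign with mean $r$. Let $\mathcal Q$ be the set of finite strings of signs. Let $\mu$ be the law of a string of independent flips whose length is $n\ge0$ with probability $(1-p)p^n$. From $(x,q)$ the chain moves to $(x\xi,q')$, where:

- if $q$ is nonempty, $\xi$ is its first entry and $q'$ is the remainder;
- if $q$ is empty, $\xi$ is a fresh flip and $q'\sim\mu$ is fresh.

Let $\pi=\mathrm{Unif}\{-1,1\}\otimes\mu$. Start from $\pi$ and condition on either case. Since the geometric law is memoryless, the next state has law $\pi$. Hence $\pi$ is invariant.

Let $\pi F=0$. In the first case the move is deterministic, so this case contributes exactly $p\|F\|^2$ to $\|PF\|^2$. In the second, $PF(x,\emptyset)=r\bar F(x)$, because $\bar F(x)=\int F(x,\cdot)\,\mathrm d\mu$ is an odd function. Therefore
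$$\|PF\|^2\le\big(p+(1-p)r^2\big)\|F\|^2=\big(1-(1-p)s^2\big)\|F\|^2.$$

Let $Q_\theta$ be the law of the sign chain. Under $\pi$, the flips used are independent, so the signs have law $Q_0$. The likelihood ratio is
$$L=\frac{\mathrm dQ_\theta}{\mathrm dQ_0}=\prod_{t=2}^K\Big(1+\frac{s\theta_tx_t}{1+rx_{t-1}x_t}\Big).$$
Since $s/(1-r)\le2/s$, we have $|L-1|\le e^{2\|\theta\|_1/s}-1\le4\|\theta\|_1/s$.

An initial state with $|q|=K-1$ determines $x_1,\dots,x_K$, and hence $L$. Define
$$\frac{\mathrm d\nu}{\mathrm d\pi}=1+\mathbf 1\{|q|=K-1\}\,\frac{L-1}{(1-p)p^{K-1}}.$$
Under $\pi$, conditionally on $|q|=K-1$, the whole sign sequence still has law $Q_0$. So this density has mean one, and under $\nu$ the signs have law $Q_0+(L-1)Q_0=Q_\theta$. The density is within $\sqrt\chi\le1$ of one, so it is nonnegative and $\chi_2(\nu\|\pi)\le\chi$. ∎

The next lemma uses a familiar device, which hides latent structure among many randomly labeled states (see, e.g., Foster et al., 2022).

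**Lemma A.2 (Hiding).** Let $\zeta>0$. Consider instances on $\mathcal S\times\mathcal Q$, with $\mathcal S$ finite, $\mathcal Q$ countable, and $f$ depending only on the first component. Each can be turned into a random instance on $\mathcal S\times[0,1]$ with the same $f$, $(m_t)$, $\|P-\Pi\|$ and $\chi_2(\nu\|\pi)$, with the following property. For any algorithm, the law of the history, averaged over this randomness, is within $\zeta$ in total variation of its law when the second components are replaced by independent uniform noise.

*Proof.* Add to the state an index $i$, redrawn uniformly from $\{1,\dots,B\}$ at every step. This changes none of the listed quantities. Draw independent uniform labels $V_{q,i}\in[0,1]$, which are almost surely distinct, and rename $(x,q,i)$ as $(x,V_{q,i})$. Define the kernel to be $\pi$ at the unused points.

As long as no index has occurred twice, each observed label is a fresh uniform variable, independent of the past and of the hidden trajectories. The two experiments can thus be coupled to agree unless an index repeats. A repetition has probability at most $N^2/B$, so it suffices to take $B\ge N^2/\zeta$. ∎

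The next lemma is a form of the van Trees inequality (Gill and Levit, 1995).

**Lemma A.3 (Information by Depth).** Consider a sign chain perturbed on a finite set $U$. Let $a=N^{-1/4}$, and let $\kappa\in(0,1)$ satisfy $3a\le\kappa\min_{u\in U}s_u$. Draw the $\theta_u$, $u\in U$, independently with density proportional to $(1-\theta^2/a^2)^2$ on $[-a,a]$.

Suppose the algorithm observes the signs, together with any randomness independent of $\theta$ and of this chain. Let $N_u$ be its expected number of samples at depth $u$, averaged over $\theta$. Then the Bayes risk satisfies
$$\mathbb E(\hat\eta-\pi_\gamma f)^2\ge\frac14\sum_{u\in U}\frac{(s_ug_u)^2}{J_u},\qquad J_u=\frac{N_u}{1-\kappa}+10\sqrt N.$$
In particular, $\sum_{u\in U}J_u\le N/(1-\kappa)+10|U|\sqrt N$.

*Proof.* Let $W_u$ be the derivative in $\theta_u$ of the logarithm of the joint density of $\theta$ and the history. The factors coming from the reset policy and the extra randomness do not depend on $\theta$. So $W_u$ is the score of the prior plus one term for each sample at depth $u$.

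The prior scores are independent and centered, with variance $10/a^2$. Given $\theta$, the sample terms are martingale differences. By (2), their conditional variance is
$$\frac{s_u^2}{1-(r_ux_{u-1}+s_u\theta_u)^2}\le\frac1{1-\kappa}.$$
Each sample has a single depth. Hence the $W_u$ are orthogonal, and $\mathbb EW_u^2\le J_u$.

The prior vanishes at $\pm a$, so integration by parts and (1) give $\mathbb E[(\hat\eta-\pi_\gamma f)W_u]=s_ug_u/2$. Bessel's inequality concludes the proof. ∎

**Lemma A.4 (Transient Moments).** On $\mathcal C(\beta,\chi)$, for $u\le t$,
$$|m_t-\pi f|\le\tfrac12\sqrt\chi\,\beta^{t-1},\qquad|\mathrm{Cov}(f(X_u),f(X_t))|\le\tfrac14\beta^{t-u}+\tfrac12\sqrt\chi\,\beta^{t-1}.$$

*Proof.* Write the law of $X_u$ as $(1+\varphi_u)\pi$. Since $\varphi_{u+1}=(P-\Pi)^*\varphi_u$, we have $\|\varphi_u\|\le\sqrt\chi\beta^{u-1}$. Let $\bar f=f-\pi f$, so that $\|\bar f\|\le1/2$. The first bound, which also appears in Metelli et al. (2023), follows from $m_t-\pi f=\pi(\varphi_t\bar f)$.

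The covariance equals
$$\pi\big(\bar f\,P^{t-u}\bar f\big)+\pi\big(\varphi_u\,(f-m_u)\,P^{t-u}\bar f\big).$$
Apply Cauchy–Schwarz to both terms, using $|f-m_u|\le1$ and $\|P^{t-u}\bar f\|\le\beta^{t-u}/2$. ∎
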